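# LONG STEPS AND RANDOM ORDER IN THE ITERATIVE SOLUTION OF MIXED SET-VALUED VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the auxiliary principle method tolerates long steps better in a random order than in the best prescribed order. The setting is a mixed variational inequality in a Hilbert space, with a partially relaxed strongly monotone mapping and a continuous skew-symmetric bifunction that is convex in its first argument. We normalize so that the classical step range is $(0,2)$. Independent copies of a random step $h$ give almost sure weak convergence on every solvable problem if and only if $\mathbb E(h-1)^2\le1$ and $h$ is not almost surely $2$. This allows a step of length $\rho>2$ among unit steps with frequency $(\rho-1)^{-2}$. For large $\rho$, no deterministic order does as well. Every schedule bounded by $\rho\ge2$ that converges on all solvable problems satisfies $\limsup n^{-1}\sum_{k<n}h_k^4\le C\rho^{3/2}$, and the exponent is optimal. For discrete random schedules bounded by $\rho$, with entropy rate $\mathcal E$, the bound becomes $C(\rho^{3/2}+\rho^3\sqrt{\mathcal E})$. The divergent problems are constructed in a separable Hilbert space.

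*Mathematics subject classification (2020):* 47H05, 47J20, 47J25, 49J40, 65K15.

*Key words and phrases:* mixed variational inequality, auxiliary principle, skew-symmetric bifunction, cocoercive mapping, step-size schedule, random steps, entropy.

## 1. Introduction

The auxiliary principle replaces a mixed variational inequality by a sequence of strongly monotone problems, each governed by a step size. It goes back to Glowinski, Lions and Trémolières [10]. Zhu and Marcotte [16] studied the role of cocoercivity in such methods, and Noor [13] applied them to equilibrium problems. Kazmi, Khaliq and Raouf [12] treated set-valued data together with a skew-symmetric bifunction. Their two-step algorithm alternates between two step sizes, which in our normalization both lie in $(0,2)$. This is also the classical range of forward-backward splitting [3].

Longer steps have been obtained in several ways. Steps in $(0,4)$ are possible with under-relaxation [2, 9]. In convex minimization, deterministic schedules with occasional long steps accelerate gradient and proximal gradient methods [5, 11], and random steps accelerate gradient descent on separable functions [1]. Closest to the present work, Combettes and Madariaga [7] allow random relaxation parameters $\lambda$ larger than $2$, under positivity conditions on the expectation of $\lambda(2-\lambda)$.

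Once an algorithm has two step sizes, as in [12], one may choose the order in which to use them. We ask whether a well-chosen deterministic order can be as safe as a random one. The order need not be periodic, and it may include steps of intermediate lengths.

For steps bounded by a large number $\rho$, the answer is no. Section 3 gives the exact convergence criterion for independent, identically distributed steps. Section 4 contains the main construction, which assigns to every finite list of steps a problem that turns the long steps into growth. Section 5 deduces a fourth-moment bound for every bounded deterministic schedule that converges on all solvable problems, and shows that its exponent is optimal. The same argument shows that a bounded discrete random schedule can exceed this bound only if its entropy rate is positive. We know of no earlier result that separates random from deterministic step orders with respect to convergence of this method.

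## 2. Preliminaries

Let $H$ be a real Hilbert space and $K\subset H$ a nonempty closed convex set. Let $A,B$ be mappings on $H$ whose values are nonempty subsets of $H$, and let $N:H\times H\to H$ and $b:K\times K\to\mathbb R$. We seek $u\in K$, $y\in A(u)$, $z\in B(u)$ with

$$\langle N(y,z),v-u\rangle+b(v,u)-b(u,u)\ge0\quad\text{for all }v\in K.\tag{2.1}$$

This is special case (I) of [12].

**DEFINITION 2.1.** (i) $N$ is *$a$-partially relaxed strongly mixed monotone*, where $a>0$, if
$$\langle N(y_1,z_1)-N(y_2,z_2),t-v\rangle\ge-a\|t-u\|^2$$
whenever $u,v,t\in H$, $(y_1,z_1)\in A(u)\times B(u)$ and $(y_2,z_2)\in A(v)\times B(v)$.

(ii) $b$ is *skew-symmetric* if $b(u,u)-b(u,v)-b(v,u)+b(v,v)\ge0$ for all $u,v\in K$.

(iii) $G:H\to H$ is *$r$-cocoercive* if $\langle Gu-Gv,u-v\rangle\ge r\|Gu-Gv\|^2$ for all $u,v\in H$.

Write $d=N(y_1,z_1)-N(y_2,z_2)$. Minimizing over $t$ shows that (i) is equivalent to $\langle d,u-v\rangle\ge\|d\|^2/(4a)$. Taking $u=v$ shows that $N(y,z)$ has the same value for all $(y,z)\in A(u)\times B(u)$. We denote this value by $Nu$. After dividing $N$ and $b$ by $4a$, condition (i) says exactly that $u\mapsto Nu$ is $1$-cocoercive.

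An *instance* is a problem (2.1) together with a starting point $u_0\in H$, such that:

- $N$ is $1$-cocoercive;
- $b$ is continuous, skew-symmetric and convex in its first argument;
- the problem has a solution.

For $h>0$ and $u\in H$, there is exactly one $w\in K$ with

$$\langle hNu+w-u,v-w\rangle+hb(v,w)-hb(w,w)\ge0\quad\text{for all }v\in K.\tag{2.2}$$

This is the resolvent theorem [4, 6] for continuous monotone bifunctions that vanish on the diagonal and are convex in the second argument, applied to $(w,v)\mapsto hb(v,w)-hb(w,w)$. We write $w=S_hu$ and $R_h=I-S_h$. The fixed points of $S_h$ are the solutions of (2.1).

**Two special cases.**

(I) Let $K=H$ and $b(v,u)=\langle Mu,v\rangle$, where $M$ is bounded, linear and skew-adjoint. Then $S_h=(I+hM)^{-1}(I-hN)$. If also $N0=0$, we call the instance *bilinear*.

(II) Let $H=\mathbb C$, $M=0$ and $Nu=\alpha u$, where $\operatorname{Re}\alpha=|\alpha|^2=s\in(0,1)$. This bilinear instance satisfies

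$$|S_hu|^2=\big(1+sh(h-2)\big)|u|^2.\tag{2.3}$$

**LEMMA 2.1.** *For every instance, all $u,v\in H$ and all $h>0$,*

$$\|S_hu-S_hv\|^2\le\|u-v\|^2+h(h-2)\|Nu-Nv\|^2-\|R_hu-R_hv-h(Nu-Nv)\|^2,\tag{2.4}$$

$$\min\{1,h\}\|R_1u\|\le\|R_hu\|\le\max\{1,h\}\|R_1u\|.\tag{2.5}$$

*The mapping $N$ is constant on the solution set. If $R_1u_k\to0$ and $\|u_k-u^*\|$ converges for every solution $u^*$, then $(u_k)$ converges weakly to a solution.*

*Proof.* Put $\zeta_h(u)=R_hu/h-Nu$. Adding two copies of (2.2) and using skew-symmetry gives
$$\langle\zeta_h(u)-\zeta_{h'}(v),S_hu-S_{h'}v\rangle\ge0.$$
To obtain (2.4), take squared norms in
$$u-v-h(Nu-Nv)=S_hu-S_hv+h(\zeta_h(u)-\zeta_h(v)),$$
and use this inequality on the right and cocoercivity on the left.

With $v=u$ and $h'=1$, the same inequality gives $(\|R_hu\|-\|R_1u\|)(\|R_hu\|-h\|R_1u\|)\le0$, which is (2.5). Applying (2.4) with $h=1$ to two solutions shows that $N$ agrees on them. The last assertion follows from the demiclosedness principle for the nonexpansive map $S_1$ and Opial's lemma [3]. ∎

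We also need the Kirszbraun–Valentine theorem.

**THEOREM 2.1.** ([3]) *A nonexpansive map from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

## 3. Iterative algorithm with independent steps and results

**Iterative algorithm 3.1.** Given a *schedule* $(h_k)$ of positive numbers, possibly random, compute
$$u_{k+1}=S_{h_k}u_k,\qquad k=0,1,2,\dots.$$

For problem (2.1), the two-step algorithm of [12] is the schedule $\beta,\rho,\beta,\rho,\dots$.

**DEFINITION 3.1.** A schedule is *admissible* if, for every instance, $(u_k)$ almost surely converges weakly to a solution. The instance may depend on the law of the schedule, but not on its realization.

The supermartingale below is the analogue for step sizes of the one used for relaxation parameters in [7].

**THEOREM 3.1.** *Let the $h_k$ be independent copies of a positive random variable $h$. The schedule is admissible if and only if*
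$$\mathbb E(h-1)^2\le1\quad\text{and}\quad\mathbb P(h=2)<1.$$

*Proof.* Assume both conditions and fix a solution $u^*$. Put $a_k=Nu_k-Nu^*$ and $Z_k=h_k(h_k-2)\|a_k\|^2$. By (2.4),

$$U_n:=\|u_0-u^*\|^2+\sum_{k<n}Z_k\ \ge\ \|u_n-u^*\|^2+\sum_{k<n}\|R_{h_k}u_k-h_ka_k\|^2.$$

Since $\|a_n\|^2\le U_n$, each $U_n$ is integrable, by induction. Since $\mathbb E\,h(h-2)\le0$, the sequence $(U_n)$ is a nonnegative supermartingale. Hence, almost surely, $\sum Z_k$ converges and $R_{h_k}u_k-h_ka_k\to0$.

By Lemma 2.1, $Z_k$ does not depend on $u^*$. On the event just described, $\|u_n-u^*\|^2-\sum_{k<n}Z_k$ is nonincreasing and bounded below for every solution $u^*$. Thus $\|u_n-u^*\|$ converges for all solutions simultaneously.

Choose a compact set $J\subset(0,\infty)\setminus\{2\}$ with $\mathbb P(h\in J)>0$. Along the indices with $h_k\in J$, the relation $Z_k\to0$ gives $a_k\to0$. Hence $R_1u_k\to0$ along these indices, by (2.5). By the conditional Borel–Cantelli lemma, if $\|R_1u_k\|\ge\eta>0$ infinitely often, then almost surely this also happens infinitely often with $h_k\in J$. So $R_1u_k\to0$ along the whole sequence, and Lemma 2.1 applies.

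Conversely, if $h=2$ almost surely, then $K=H=\mathbb R$, $N=I$, $b=0$ gives $u_{k+1}=-u_k$. If $\mathbb E(h-1)^2\in(1,\infty]$, then Fatou's lemma and $h(h-2)\ge-1$ give
$$\liminf_{s\downarrow0}s^{-1}\,\mathbb E\log\big(1+sh(h-2)\big)\ge\mathbb E\,h(h-2)>0.$$
For small $s$ and $u_0=1$, (2.3) and the strong law of large numbers give $|u_k|\to\infty$ almost surely. ∎

**REMARK 3.1.** If $h=\rho>2$ with probability $p$ and $h=1$ otherwise, the criterion is $p\le(\rho-1)^{-2}$.

## 4. Prescribed steps and growth results

**THEOREM 4.1.** *There are absolute constants $\kappa\in(0,1)$ and $C_0$ with the following property. Let $\rho\ge2$, let $h_0,\dots,h_{n-1}\in(0,\rho]$, and let $\rho^{-3/2}\le w\le\kappa^3/\rho$. Then there is a bilinear instance in a separable Hilbert space, with $\|M\|\le1$ and $\|u_0\|=1$, such that*

$$\log\|u_n\|\ \ge\ \frac{w}{4\rho^3}\sum_{k<n}h_k^4-C_0w^2\sum_{k<n}h_k^2.\tag{4.1}$$

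The idea is as follows. The iterate is a bump on the real line, which travels at speed about $w$ while its phase turns at a rate $c$. We put a position-dependent rotation $i\theta$ into $N$ and its negative into $M$. These cancel in $N+M$, but the algorithm treats one explicitly and the other implicitly. A step $h$ therefore gains about $h^2c\theta$, while cocoercivity costs about $h\theta^2$. We make $\theta$ large only where the bump will be when a long step arrives. A nonlinear term in $N$ keeps the bump in shape.

Building an operator from finitely many prescribed values is the interpolation method of performance estimation [14]. The orthogonality conditions that locate the bump are borrowed from the modulation theory of solitary waves [15].

**Notation.** Let $H=L^2(\mathbb R;\mathbb C)$, with $(f,g)=\int f\bar g$ and $\langle f,g\rangle=\operatorname{Re}(f,g)$. Put $T_sf=f(\cdot-s)$ and $\|f\|_*=\|(1+|\xi|)f(\xi)\|$. Then

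$$\|T_sf\|_*\le(1+|s|)\|f\|_*,\qquad |(f,T_sg)|\le\frac{\|f\|_*\|g\|_*}{1+|s|}.\tag{4.2}$$

Fix an even Schwartz function $\psi\ge0$ with $\|\psi\|=1$ and compactly supported Fourier transform. The square of a suitable real band-limited function will do. The function $\phi(s)=(\psi,T_s\psi)$ takes values in $[0,1]$ and satisfies $\phi''(0)<0$. Moreover, $1-\phi(s)$ is at least a positive multiple of $\min\{1,s^2\}$.

Fix a real even Schwartz function $\chi$ with $\chi*\psi=\psi$, and put $Df=\chi'*f$. The operator $D$ is skew-adjoint, is bounded in both norms, commutes with translations, and satisfies $D\psi=\psi'$. Finally, let
$$\mathcal Y=\{y:\ \|y\|_*<\infty,\ (y,\psi)=0,\ \operatorname{Re}(y,\psi')=0\}.$$
In this section, constants implied by $O(\cdot)$ depend only on $\psi$ and $\chi$.

The first lemma supplies the nonlinear term.

**LEMMA 4.1.** *There is an absolute constant $Q\ge1$ with the following property. Let $\omega>0$, and let finitely many $\lambda_k\in\mathbb C$, $\tau_k\in\mathbb R$, $y_k\in\mathcal Y$, $\gamma_k>0$ satisfy, for all $j,k$,*

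$$\omega,\ \gamma_k,\ \|y_k\|_*\le Q^{-1},\qquad Q\omega\|y_k\|_*\le\gamma_k,\qquad\gamma_k\le\big(1+Q^{-2}|\tau_k-\tau_j|\big)^2\gamma_j.\tag{4.3}$$

*Put $x_k=\lambda_kT_{\tau_k}(\psi+y_k)$ and $g_k=\omega\lambda_kT_{\tau_k}y_k+\gamma_kx_k$. Then there is a $2$-cocoercive $G:H\to H$ with $G0=0$ and $Gx_k=g_k$ for all $k$.*

*Proof.* It suffices to prove

$$\langle g_k-g_j,x_k-x_j\rangle\ge2\|g_k-g_j\|^2,\qquad\langle g_k,x_k\rangle\ge2\|g_k\|^2.\tag{4.4}$$

Indeed, the map $0\mapsto0$, $x_k\mapsto x_k-4g_k$ is then well defined and nonexpansive. If $P$ is its extension from Theorem 2.1, we take $G=(I-P)/4$.

We have $\langle g_k,x_k\rangle\ge\gamma_k|\lambda_k|^2$ and $\|T_{-\tau_k}g_k\|_*=O(\gamma_k|\lambda_k|)$. This gives the second inequality in (4.4) for large $Q$. For the first, put $s=\tau_j-\tau_k$.

*Case $|s|\ge Q$.* By (4.2) and (4.3),
$$|(g_k,x_j)|+|(g_j,x_k)|=O\Big(\frac{1+Q^{-2}|s|}{1+|s|}\Big)\sqrt{\gamma_k\gamma_j}\,|\lambda_k\lambda_j|=O(Q^{-1})\,\Xi,$$
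where $\Xi=\gamma_k|\lambda_k|^2+\gamma_j|\lambda_j|^2$. The left side of the first inequality in (4.4) is therefore at least $(1-O(Q^{-1}))\Xi$. Its right side is $O(Q^{-1})\Xi$.

*Case $|s|<Q$.* Put $t=\min\{1,|s|\}$, $\Lambda=\max\{|\lambda_k|,|\lambda_j|\}$ and $\bar\gamma=(\gamma_k+\gamma_j)/2$. Write $d=x_k-x_j=z+Y$, where
$$z=\lambda_kT_{\tau_k}\psi-\lambda_jT_{\tau_j}\psi,\qquad Y=\lambda_kT_{\tau_k}y_k-\lambda_jT_{\tau_j}y_j.$$
The identity $\|z\|^2=\phi(s)|\lambda_k-\lambda_j|^2+(1-\phi(s))(|\lambda_k|^2+|\lambda_j|^2)$ gives
$$\Lambda t+|\lambda_k-\lambda_j|=O(\|z\|).$$
For $y\in\mathcal Y$, Taylor's formula gives $\operatorname{Re}(y,T_{\pm s}\psi)=O(t^2\|y\|)$ and $\operatorname{Im}(y,T_{\pm s}\psi)=O(t\|y\|)$. Also $|\operatorname{Im}(\lambda_k\bar\lambda_j)|\le\Lambda|\lambda_k-\lambda_j|$. Consequently
$$|\langle Y,z\rangle|=O(\|y_k\|+\|y_j\|)\,\|z\|^2.$$
For large $Q$ it follows that $\|z\|^2\le2\|d\|^2$ and $\omega|\langle Y,z\rangle|=O(Q^{-1})\bar\gamma\|d\|^2$.

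Next,
$$g_k-g_j=\omega Y+\bar\gamma d+\tfrac12(\gamma_k-\gamma_j)(x_k+x_j).$$
By (4.3), $|\gamma_k-\gamma_j|\le3t\bar\gamma/Q$, so the last term has norm $O(Q^{-1})\bar\gamma\|d\|$. For large $Q$ we obtain
$$\langle g_k-g_j,d\rangle\ge\omega\|Y\|^2+\tfrac12\bar\gamma\|d\|^2,\qquad\|g_k-g_j\|^2\le2\omega^2\|Y\|^2+8\bar\gamma^2\|d\|^2.$$
Since $\omega,\bar\gamma\le Q^{-1}$, this proves (4.4) once $Q\ge32$. ∎

The second lemma describes one step, in coordinates centred at the bump.

**LEMMA 4.2.** *There are absolute constants $L,C_1\ge1$ and $\kappa_0>0$ with the following property. Let $0<\kappa\le\kappa_0$, $h,w>0$, $c=w/\kappa$, $hc\le\kappa^2$ and $0\le\gamma\le w$. Let $y\in\mathcal Y$ with $\|y\|_*\le\sqrt\kappa$. Let $\theta$ be a positive continuous function such that, with $\vartheta=\theta(0)$,*

$$h\theta\le\kappa,\qquad\theta^2\le\kappa w,\qquad|\theta(\xi)-\vartheta|\le\kappa|\xi|\vartheta.\tag{4.5}$$

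*Put $x=\psi+y$, $M=i(c-\theta)+wD$, $\varepsilon=\kappa h^2c\vartheta+h^2c^2+h\vartheta^2$, and*
$$x^+=(I+hM)^{-1}\big[x-h\big((i\theta+4\theta^2)x+Lwy+\gamma x\big)\big].$$
*Then $x^+=\mu T_s(\psi+y^+)$ for some $\mu\in\mathbb C$, $s\in[hw/2,2hw]$ and $y^+\in\mathcal Y$, with*

$$\|y^+\|_*\le(1-2hw)\|y\|_*+C_1\varepsilon,\tag{4.6}$$

$$\log|\mu|\ge\tfrac12h^2c\vartheta-C_1\big(h\gamma+hw\|y\|_*+\varepsilon\big).\tag{4.7}$$

*Moreover, $(s,y^+)$ depends continuously on $(\gamma,y,\theta)$, with the norm $\|\cdot\|_*$ for $y,y^+$ and the uniform norm for $\theta$.*

*Proof.* We shall take $\kappa_0\le1/L$, so that $Lw\le c$. The implied constants below then do not depend on $L$. Errors in functions are measured in $\|\cdot\|_*$. Put $\delta=hw\|y\|_*+\varepsilon$. The hypotheses give

$$\varepsilon\le3\kappa hw,\qquad\delta=O(\sqrt\kappa\,hw).\tag{4.8}$$

We have
$$x^+=x-h(I+hM)^{-1}\big[(ic+\gamma)x+wDx+4\theta^2x+Lwy\big].$$
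On the weighted space, $hM=O(\kappa)$, so $(I+hM)^{-1}=I+O(\kappa)$. Let $q=(1+ih(c-\vartheta))^{-1}$. The operator $M-i(c-\vartheta)$ maps $\psi$ and $\psi'$ to functions of norm $O(w+\kappa\vartheta)$. By the resolvent identity,
$$(I+hM)^{-1}v=qv+O\big(h(w+\kappa\vartheta)\big)\qquad\text{for }v\in\{\psi,\psi'\}.$$
Furthermore, $q=1+O(h(c+\vartheta))$, $\theta^2\psi=O(\vartheta^2)$ and $\kappa c=w$. Treating the terms in $\psi$ and in $y$ separately, we obtain
$$x^+=\mu_0x-hw\psi'-hLwy+O(\delta),\qquad\mu_0=1-hq(ic+\gamma)=1+O(hc).$$
Since $\psi-hw\psi'=T_{hw}\psi+O(h^2w^2)$, it follows that

$$f:=x^+/\mu_0=T_{hw}\psi+(1-hLw)y+O(\delta).\tag{4.9}$$

Consider $F(s)=|(f,T_s\psi)|^2$ on $[hw/2,2hw]$. Its derivative is
$$F'(s)=-2\operatorname{Re}\big[(f,T_s\psi')\overline{(f,T_s\psi)}\big].$$
On this interval, $(y,T_s\psi)$ and $\operatorname{Re}(y,T_s\psi')$ are $O(hw\|y\|)$, because $y\in\mathcal Y$. Hence (4.9) gives $F'(hw)=O(\delta)$. Also $\|f-T_s\psi\|=O(\sqrt\kappa)$, so $F''(s)=2\phi''(0)+O(\sqrt\kappa)$. By (4.8), for small $\kappa_0$ the function $F'$ has exactly one zero $s$ in the interval, and $s=hw+O(\delta)$.

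Put $\mu_1=(f,T_s\psi)=1+O(\delta)$, $\mu=\mu_0\mu_1$ and $y^+=\mu_1^{-1}T_{-s}f-\psi$. The definition of $\mu_1$ and the equation $F'(s)=0$ say that $y^+\in\mathcal Y$. Continuity follows from the nondegeneracy of the zero and the strong continuity of translations. By (4.2) and (4.9),
$$\|y^+\|_*\le\big(1-hLw+O(hw)\big)\|y\|_*+O(\varepsilon).$$
A sufficiently large $L$ gives (4.6). Finally,
$$\log|\mu_0|=h^2c(\vartheta-c)|q|^2+O(h\gamma+h^2c^2),\qquad\tfrac12\le|q|^2\le1,$$
which gives (4.7). ∎

*Proof of Theorem 4.1.* Put $\Gamma=4C_1LQ$. We take $\kappa\le\kappa_0$ small in terms of the absolute constants already fixed, and put $c=w/\kappa$. Then $h_kc\le\kappa^2$.

The function $\theta$ must be placed according to the positions of the bump, and those positions depend on $\theta$. We resolve this by a fixed-point argument.

*Step 1: trial positions.* For $\sigma$ in the box $\Sigma=\prod_{k<n}[h_kw/2,2h_kw]$, put $\tau_k=\sum_{j<k}\sigma_j$ and
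$$\theta(\xi)=\max_{j<n}\frac{\kappa h_j^2\rho^{-3}}{1+\kappa|\xi-\tau_j|},\qquad\theta_k=\theta(\tau_k),$$
$$\varepsilon_k=\kappa h_k^2c\theta_k+h_k^2c^2+h_k\theta_k^2,\qquad\gamma_k=\Gamma w\sum_{j<n}\frac{\varepsilon_j}{(1+Q^{-2}|\tau_k-\tau_j|)^2}.$$
We have $\theta\le\kappa/\rho$ and $\theta(\xi)\le(1+\kappa|\xi-\xi'|)\theta(\xi')$ for all $\xi,\xi'$. Thus each $\theta(\tau_k+\cdot)$ satisfies (4.5). Since $h_kw\le2\sigma_k$ and $\sigma_k\le1$, comparison with an integral gives

$$\sum_{k<n}\frac{h_kw}{(1+\eta|\tau_k-\tau|)^2}\le\frac{16}{\eta}\qquad(\tau\in\mathbb R,\ 0<\eta\le1).\tag{4.10}$$

By (4.8) and (4.10), $\gamma_k\le48\Gamma Q^2\kappa w\le w$.

Start with $y_0=0$. Apply Lemma 4.2 successively to $h_k$, $\gamma_k$, $y_k$ and $\theta(\tau_k+\cdot)$, obtaining $\mu_k$, $s_k$ and $y_{k+1}$. This is legitimate, because (4.6) and (4.8) give $\|y_k\|_*\le\frac32C_1\kappa\le\sqrt\kappa$ by induction. Since $1-2h_kw\le e^{-\sigma_k}$, (4.6) also gives

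$$\|y_k\|_*\le C_1\sum_{j<k}\varepsilon_je^{-(\tau_k-\tau_{j+1})}\le4C_1\sum_{j<k}\frac{\varepsilon_j}{(1+\tau_k-\tau_j)^2}\le\frac{\gamma_k}{QLw}.\tag{4.11}$$

*Step 2: the instance.* The map $\sigma\mapsto(s_k)_{k<n}$ is a continuous self-map of $\Sigma$. By Brouwer's theorem it has a fixed point, which we now use. Put $\lambda_k=\prod_{j<k}\mu_j$ and $x_k=\lambda_kT_{\tau_k}(\psi+y_k)$.

For small $\kappa$, the data with $k<n$ satisfy (4.3) with $\omega=Lw$, by (4.11) and the definition of $\gamma_k$. Let $G$ be given by Lemma 4.1, and define
$$Nu=(i\theta+4\theta^2)u+Gu,\qquad M=i(c-\theta)+wD.$$
Multiplication by $i\theta+4\theta^2$ is $2$-cocoercive, since $\theta\le1/4$. Hence $N$ is $1$-cocoercive, and $N0=0$. The operator $M$ is skew-adjoint, and $\|M\|\le1$ for small $\kappa$.

Translate the formula for $x^+$ in Lemma 4.2 by $\tau_k$ and multiply it by $\lambda_k$. As $s_k=\sigma_k$, the result is $x_{k+1}=S_{h_k}x_k$. So $u_k=x_k$ when $u_0=\psi$.

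*Step 3: growth.* By (4.10) and (4.11),
$$\sum h_kw\|y_k\|_*\le\sum h_k\gamma_k\le16\Gamma Q^2\sum\varepsilon_k.$$
Put $C_2=C_1(1+32\Gamma Q^2)$, which does not depend on $\kappa$. Since $\|u_n\|\ge|\lambda_n|$, summing (4.7) gives
$$\log\|u_n\|\ge\big(\tfrac12-C_2\kappa\big)c\sum h_k^2\theta_k-C_2\sum h_k\theta_k^2-C_2c^2\sum h_k^2.$$
From $\theta_k\ge\kappa h_k^2\rho^{-3}$ we get $c\sum h_k^2\theta_k\ge w\rho^{-3}\sum h_k^4$. Bounding the maximum in $\theta_k^2$ by a sum, and using (4.10) and $w^2\ge\rho^{-3}$, we get
$$\sum h_k\theta_k^2\le\frac{16\kappa}{w\rho^6}\sum h_k^4\le\frac{16\kappa w}{\rho^3}\sum h_k^4.$$
If $17C_2\kappa\le1/4$, then (4.1) holds with $C_0=C_2\kappa^{-2}$. ∎

## 5. Bounded schedules, entropy and results

Call a random schedule *discrete* if each $h_k$ takes countably many values. Let $P_n(\mathbf h)$ be the probability that its first $n$ steps form the word $\mathbf h$. Define the *entropy rate* of a realization by
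$$\mathcal E=\limsup_{n\to\infty}\Big(-\frac1n\log P_n(h_0,\dots,h_{n-1})\Big).$$
A deterministic schedule is discrete and has $\mathcal E=0$. For a stationary ergodic schedule with finitely many values, $\mathcal E$ almost surely equals the usual entropy rate, by the Shannon–McMillan–Breiman theorem [8].

**THEOREM 5.1.** *There is an absolute constant $C$ with the following property. Let $\rho\ge2$, and let $(h_k)$ be a discrete schedule with values in $(0,\rho]$. There is a bilinear instance in a separable Hilbert space, depending only on $\rho$ and the law of the schedule, on which almost surely either $(u_k)$ is unbounded or*

$$\limsup_{n\to\infty}\frac1n\sum_{k<n}h_k^4\le C\big(\rho^{3/2}+\rho^3\sqrt{\mathcal E}\big).\tag{5.1}$$

*In particular, (5.1) holds almost surely if the schedule is admissible.*

*Proof.* Let $W$ be the finite set of numbers $2^j\rho^{-3/2}$, $j=0,1,\dots$, that do not exceed $\kappa^3/\rho$. For each $w\in W$, each $n\ge1$ and each word $\mathbf h$ with $P_n(\mathbf h)>0$, take the instance of Theorem 4.1. Rescale it by $t=\sqrt{P_n(\mathbf h)}/n$, replacing $u_0$ by $tu_0$ and $N$ by $tN(\cdot/t)$. This multiplies all iterates by $t$.

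Form the orthogonal sum of these countably many instances and of special case (II) with $s=1/(2\rho^2)$ and $u_0=1$. The sum is a bilinear instance, because $\sum t^2<\infty$, each $\|M\|\le1$, and each $N$ is $1$-cocoercive with $N0=0$. The algorithm acts on each component separately.

Consider a realization with bounded iterates, all of whose initial words have positive probability. Below, $O(1)$ means bounded in $n$. For $0<h\le\rho$, the inequality $\log(1+x)\ge x-x^2$, valid for $x\ge-1/2$, gives
$$\log\big(1+sh(h-2)\big)\ge s(h^2/2-2h)\ge s(h^2/4-4).$$
So (2.3) implies $\sum_{k<n}h_k^2\le16n+O(1)$.

For $w\in W$, the component belonging to the realized word of length $n$ gives
$$\frac{w}{4\rho^3}\sum_{k<n}h_k^4\le16C_0w^2n-\tfrac12\log P_n(h_0,\dots,h_{n-1})+\log n+O(1).$$
Let $m_4$ denote the left side of (5.1). Then $m_4\le\rho^3(64C_0w+2\mathcal E/w)$ for every $w\in W$.

We may assume $\mathcal E<\infty$. Let $w$ be the least number $2^j\rho^{-3/2}$, $j\ge0$, with $w\ge\sqrt{\mathcal E}$. If $w\in W$, then $m_4\le(64C_0+2)\rho^3w$. Otherwise $w>\kappa^3/\rho$, and $m_4\le16\rho^2\le16\kappa^{-3}\rho^3w$. Since $w\le\rho^{-3/2}+2\sqrt{\mathcal E}$, (5.1) follows in both cases. ∎

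**COROLLARY 5.1.** *Let $\rho\ge2$.*

(i) *In an admissible deterministic schedule bounded by $\rho$, the steps of length at least $\rho/2$ have upper density at most $16C\rho^{-5/2}$.*

(ii) *In an admissible deterministic schedule of period $m$, every step is at most $\max\{2,(Cm)^{2/5}\}$, however the steps of the period are chosen.*

(iii) *Suppose that an admissible stationary ergodic schedule with values in $\{1,\rho\}$ uses $\rho$ with frequency $p\ge2C\rho^{-5/2}$. Then its entropy rate is at least $(p\rho/(2C))^2$.*

*Proof.* Apply (5.1). In (i) and (ii), $\mathcal E=0$, and in (ii) we take $\rho$ to be the largest step if that exceeds $2$. In (iii), the left side of (5.1) is at least $p\rho^4$. ∎

It remains to check that the exponent $3/2$ in (5.1) cannot be lowered.

**PROPOSITION 5.1.** *Let $\rho\ge2$ and $m=\lceil66\rho^{5/2}\rceil$. The periodic schedule of $m$ unit steps followed by one step $\rho$ is admissible. Its mean fourth power is at least $\rho^{3/2}/67$.*

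*Proof.* The last assertion follows from $m+1\le67\rho^{5/2}$. Write $S=S_1$ and $R=R_1$. By (2.4),

$$\|u-v\|^2-\|Su-Sv\|^2\ge\max\big\{\|Nu-Nv\|^2,\ \tfrac12\|Ru-Rv\|^2\big\}.\tag{5.2}$$

For $v=Su$, the left side is $\|Ru\|^2-\|RSu\|^2$. Put $n=\lfloor m/2\rfloor\ge32\rho^{5/2}$ and $\ell=\lfloor n/(12\rho)\rfloor\ge n/(16\rho)$. For a solution $u^*$, let
$$V(u)=\|u-u^*\|^2+\ell^2\|Ru\|^2.$$
Neither term of $V$ increases under $S$. Take $z\in H$, and put $x=S^nz$ and $y=S_\rho x$. Let
$$E_0=\|z-u^*\|^2-\|x-u^*\|^2,\qquad E_1=\|Rz\|^2-\|Rx\|^2,\qquad E=E_0+\ell^2E_1.$$

*Before the long step.* Put $a_k=NS^kz-Nu^*$. Summing (5.2) gives
$$n\|Rx\|^2\le2E_0,\qquad\sum_{k<n}\|a_k\|^2\le E_0,\qquad\sum_{k<n}\|a_{k+1}-a_k\|^2\le E_1.$$
Some $k\in[n-\ell,n-1]$ has $\|a_k\|^2\le E_0/\ell$. For this $k$, $\|a_n-a_k\|^2\le\ell E_1$. Hence $\|a_n\|^2\le2E/\ell$.

*The long step.* By (2.5), $\delta:=\|y-x\|\le\rho\|Rx\|$. Expanding (2.4) gives

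$$\|y-u^*\|^2-\|x-u^*\|^2\le2\rho\delta\|a_n\|\le\frac{4\rho^2E}{\sqrt{n\ell}}\le\frac E2.\tag{5.3}$$

*After the long step.* Put $p_k=RS^kx$, $q_k=RS^ky$, $d_k=S^ky-S^kx$ and $e_k=\|p_k-p_{k-1}\|$. Then $q_k-p_k=d_k-d_{k+1}$, and (5.2) gives
$$\|d_k\|\le\delta,\qquad\sum_k\|q_k-p_k\|^2\le2\delta^2,\qquad\|p_k\|^2\le\|p_{k-1}\|^2-\tfrac12e_k^2.$$
Use the weights $\nu_k=n-k$ for $0\le k<n$, with sum $\nu\ge n^2/2$. The third inequality above gives the first estimate below, and summation by parts gives the second:
$$\sum\nu_k\|p_k\|^2\le\nu\|p_0\|^2-\tfrac14\sum_{k\ge1}\nu_k^2e_k^2,$$
$$\sum\nu_k\langle p_k,d_k-d_{k+1}\rangle\le2n\delta\|p_0\|+\delta\sum_{k\ge1}\nu_ke_k.$$
Now expand $\|q_k\|^2=\|p_k+(d_k-d_{k+1})\|^2$ and use $2\delta\nu_ke_k-\frac14\nu_k^2e_k^2\le4\delta^2$. Since $\|q_k\|$ is nonincreasing,
$$\nu\|q_n\|^2\le\sum\nu_k\|q_k\|^2\le\nu\|p_0\|^2+4n\delta\|p_0\|+6n\delta^2.$$
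Therefore
$$\ell^2\big(\|RS^ny\|^2-\|Rx\|^2\big)\le\frac{20\ell^2\rho^2}{n}\|Rx\|^2\le\frac{40}{144}E.$$

Together with (5.3), this gives $V(S^ny)\le V(z)-E/5$. Along the iteration, the numbers $E$ attached to the successive long steps are thus summable. By (5.3), so are the increases of $\|u_k-u^*\|^2$, and hence $\|u_k-u^*\|$ converges. Finally, $\|Rx\|^2\le2E/n$, $\|Ry\|\le(1+2\rho)\|Rx\|$, and unit steps do not increase $\|Ru_k\|$. So $Ru_k\to0$, and Lemma 2.1 applies. ∎

**REMARK 5.1.** (i) Let $\rho$ be large and $C\rho^{-5/2}<p\le(\rho-1)^{-2}$. Consider the steps $1$ and $\rho$, the latter used with frequency $p$. On each instance, almost every independently drawn order converges. Yet every individual order with this frequency is unbounded on some bilinear instance.

(ii) At $p=(\rho-1)^{-2}$ and for large $\rho$, Corollary 5.1(iii) requires entropy at least $1/(4C^2)$ per long step, while independent steps use $O(\log\rho)$. So the entropy bound is sharp there up to a logarithm. We do not know the least entropy needed at intermediate frequencies.

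(iii) Theorem 5.1 assumes bounded steps, and its instance is infinite dimensional. Unbounded deterministic schedules and problems of a fixed finite dimension are not settled here.
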